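\documentclass{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\Cee}{\mathbb{C}}
\newcommand{\Pee}{\mathbb{P}}
\newcommand{\Vee}{\mathbb{V}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}

\begin{document}

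\title{\LARGE\bf An Exact Reachability Test for the Direct State-Space Realization of Discrete-Time LPV Input-Output Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The direct realization of a discrete-time linear parameter-varying (LPV) input-output model has the past inputs and outputs as its state. It is known to be reachable if the model, frozen at some scheduling value, is well posed and has no pole-zero cancellation.
The aim of this paper is to replace this sufficient condition by a necessary and sufficient one for arbitrary coefficient functions.
It is shown that some scheduling signal makes the realization reachable if and only if the model is well posed at some point and certain explicit combinations of its equations have no cancellation there. For a single output, cancellations are irrelevant as soon as two frozen transfer functions differ.
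Suppose that a model with $n_y$ outputs and orders $n_a,n_b$ passes the test, and let $\kappa=n_yn_a+n_b-1$, which is at most the state dimension. Then all states are reached 1) in $\kappa$ steps with at most one switch if $n_y=1$, 2) in $\kappa$ steps for almost every scheduling signal if the coefficients are analytic on a connected open scheduling set, and 3) in $O(n_y^3\kappa\log\kappa)$ steps for a suitable scheduling signal if the model is well posed everywhere.

\section{Introduction}
An LPV input-output (IO) model is a linear difference equation whose coefficients depend on a scheduling signal. Such models are convenient for identification, whereas most design methods need a state-space model. Minimal realizations generally depend on shifted values of the scheduling signal \cite{Toth2011}. The \emph{direct realization}, which stores past inputs and outputs, keeps the original scheduling dependency, but it may have unreachable states.

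Kon, T\'oth, van de Wijdeven, Heertjes and Oomen \cite[Theorem 3]{Kon2025} proved that the direct realization is structurally reachable if one frozen model is coprime and well posed, building on the time-invariant result \cite[Lemma 3.4.7]{Goodwin1984}. They point out that this condition is only sufficient, because it does not use the variation of the scheduling signal.

Several related results do account for variation. For single-input single-output switched ARX models, \cite[Theorem 1, Remark 3]{Petreczky2020} gives sufficient conditions for minimality of the direct realization as a switched system, and an example in which minimality holds although every mode has a cancellation. For affine LPV state-space models, \cite[Theorem 4]{Petreczky2023} derives structural reachability from span-reachability when the state matrix is invertible everywhere. This excludes every direct realization that stores an input. For switched systems with $n_x$ states and surjective one-step maps, Mason and Girard \cite[Theorems 1 and 2, Remark 1]{Mason2025} give a Kalman-type test and show that $n_x(n_x+1)/2$ steps suffice, a bound that is tight in that class. Finally, reducibility of IO equations with meromorphic coefficients can be expressed through common left factors of noncommutative polynomials \cite{Kotta2010}.

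These results do not determine which frozen cancellations of an LPV-IO model actually obstruct reachability. The goal of this paper is to determine them, using ordinary polynomial matrices.

The main contribution is an exact characterization of structural reachability of the direct realization. It consists of the following subcontributions.
\begin{itemize}[topsep=0pt,noitemsep]
\item[C1] For arbitrary coefficient functions and dimensions, the test of \cite{Kon2025} becomes necessary and sufficient when coprimeness is imposed only on a part of the model, called its rigid part. Any single well-posed point decides the outcome (Section \ref{sec:reach}).
\item[C2] For single-output models and for analytic models that pass the test, at most $n_x$ steps are needed, as in \cite{Kon2025}. For one output, one switch at an explicit time suffices (Section \ref{sec:horizon}).
\item[C3] For a class that contains all everywhere well-posed models, the quadratic horizon of \cite{Mason2025} is reduced to $O(n_x\log n_x)$ for any fixed number of outputs (Section \ref{sec:horizon}).
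\end{itemize}
Section \ref{sec:examples} shows that both conclusions of C2 can fail for two outputs and smooth coefficients.

\subsubsection*{Notation}
$\Ree[z]$ and $\Ree(z)$ are the real polynomials and rational functions, with $\deg 0=-\infty$. The span over $\Ree(z)$ of a set of row vectors, or of the rows of a matrix, is denoted by $\langle\cdot\rangle$. For a space $\Xcal$ of row vectors, $\Xcal A=\{\xi A\mid\xi\in\Xcal\}$. For a power series $f$, $f=O(z^j)$ means that the coefficients of $1,z,\ldots,z^{j-1}$ vanish, and the largest such $j$ is the order of $f$.

\section{Problem Formulation}
Consider the model
\begin{equation}\label{eq:io}
y_k=-\sum_{i=1}^{n_a}A_i(p_k)y_{k-i}+\sum_{i=0}^{m}B_i(p_k)u_{k-i},\qquad m=n_b-1\ge0,
\end{equation}
with $y_k\in\Ree^{n_y}$, $u_k\in\Ree^{n_u}$, and $p_k$ in a nonempty set $\Pee\subseteq\Ree^{n_p}$. The functions $A_i,B_i$ are arbitrary unless stated otherwise. It is assumed that $n_a\ge1$, since the case $n_a=0$ is always reachable \cite{Kon2025}. The direct realization has the state
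\[
x_k=\begin{bmatrix}y_{k-1}^\top&\cdots&y_{k-n_a}^\top&u_{k-1}^\top&\cdots&u_{k-m}^\top\end{bmatrix}^\top\in\Ree^{n_x},\qquad n_x=n_yn_a+n_um,
\]
and is given by
\begin{equation}\label{eq:ss}
x_{k+1}=\Fcal(p_k)x_k+\Gcal(p_k)u_k,\qquad y_k=\Hcal(p_k)x_k+B_0(p_k)u_k,
\end{equation}
where
\begin{equation}\label{eq:FG}
\Fcal=F+G\Hcal,\qquad \Gcal=E+GB_0,\qquad
\Hcal=\begin{bmatrix}-A_1&\cdots&-A_{n_a}&B_1&\cdots&B_m\end{bmatrix}.
\end{equation}
The constant matrix $F$ shifts the stored outputs and the stored inputs down by one block, discarding the oldest block of each. The constant matrices $G$ and $E$ insert a vector into the first output block and the first input block, with $E=0$ if $m=0$.

With $z$ the delay variable, the model frozen at $p\in\Pee$ is described by
\[
P_p(z)=I+\sum_{i=1}^{n_a}A_i(p)z^i,\qquad Q_p(z)=\sum_{i=0}^mB_i(p)z^i,\qquad M_p=\begin{bmatrix}P_p&-Q_p\end{bmatrix},
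\]
and its transfer function is $T_p=P_p^{-1}Q_p$. Following \cite{Kon2025}, the point $p$ is called \emph{well posed} if
\begin{equation}\label{eq:wp}
\rank\begin{bmatrix}A_{n_a}(p)&B_m(p)\end{bmatrix}=n_y.
\end{equation}

A scheduling segment $p_0,\ldots,p_{k-1}$ is written backwards in time as the \emph{word} $\pi=(\pi_1,\ldots,\pi_k)$, with $\pi_i=p_{k-i}$. Its transition and reachability matrices are
\[
\Phi(\pi)=\Fcal(\pi_1)\cdots\Fcal(\pi_k),\qquad
\Rcal(\pi)=\begin{bmatrix}\Gcal(\pi_1)&\Fcal(\pi_1)\Gcal(\pi_2)&\cdots&\Fcal(\pi_1)\cdots\Fcal(\pi_{k-1})\Gcal(\pi_k)\end{bmatrix}.
\]
Along this segment, every $x_0$ can be steered to every $x_k$ exactly when $\rank\Rcal(\pi)=n_x$.

\begin{definition}
Realization \eqref{eq:ss} is structurally $k$-reachable if $\rank\Rcal(\pi)=n_x$ for some $\pi\in\Pee^k$. It is structurally reachable if this holds for some $k$.
\end{definition}

In this notation, \cite[Theorem 3]{Kon2025} states for $n_b>1$ that \eqref{eq:ss} is structurally $n_x$-reachable if some well-posed point $\bar p$ satisfies
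\begin{equation}\label{eq:old}
\rank M_{\bar p}(z)=n_y\quad\forall z\in\Cee.
\end{equation}
The problem addressed here is to weaken \eqref{eq:old} until it is also necessary, and to bound the horizon $k$. The bounds are expressed in
\[
\kappa=n_yn_a+m\le n_x .
\]
For $n_u=1$ it holds that $\kappa=n_x$, and no shorter horizon is possible because $\Rcal(\pi)$ has only $k$ columns.

\section{Reachability}\label{sec:reach}
This section derives the exact test, constituting contribution C1. First, linear functionals of the state are written as polynomial vectors. Next, the functionals that vanish on all reachable states are expressed in terms of $M_p$.

Let $\Kcal(\pi)$ be the left kernel of $\Rcal(\pi)$. For the empty word, $\Kcal=\Ree^{1\times n_x}$ and $\Phi=I$. Concatenation of words gives
\begin{equation}\label{eq:concat}
\Kcal(\pi\pi')=\{\xi\in\Kcal(\pi)\mid \xi\Phi(\pi)\in\Kcal(\pi')\}.
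\end{equation}
Since the stored inputs can be assigned freely in $m$ steps,
\begin{equation}\label{eq:msteps}
\dim\Kcal(\pi)\le n_yn_a\quad\text{for every word $\pi$ of length $m$.}
\end{equation}
A row vector $\xi=(\eta_0,\ldots,\eta_{n_a-1},\nu_0,\ldots,\nu_{m-1})$, partitioned like $x_k$, is identified with the polynomial vector $[\,\eta\ \ \nu\,]=[\,\sum_i\eta_iz^i\ \ \sum_i\nu_iz^i\,]$. Thus $\Ree^{1\times n_x}$ is identified with
\[
\Dcal=\big\{[\,\eta\ \ \nu\,]\in\Ree[z]^{1\times(n_y+n_u)}\ \big|\ \deg\eta<n_a,\ \deg\nu<m\big\}.
\]
Products of $\xi$ with state-space matrices always refer to its coefficient vector. For example, $\xi G=\eta_0$ and $\xi\Fcal(p)\in\Dcal$.

\begin{lemma}\label{lem:div}
For all $\xi\in\Dcal$ and $p\in\Pee$,
\begin{equation}\label{eq:div}
\xi=(\xi G)M_p+\begin{bmatrix}0&\xi\Gcal(p)\end{bmatrix}+z\,\big(\xi\Fcal(p)\big).
\end{equation}
The left kernel of $[\,\Fcal(p)\ \ \Gcal(p)\,]$ is
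\[
\Zcal(p)=\big\{\lambda M_p\ \big|\ \lambda\in\Ree^{1\times n_y},\ \lambda[\,A_{n_a}(p)\ \ B_m(p)\,]=0\big\},
\]
and it is zero if and only if $p$ is well posed.
\end{lemma}
\begin{proof}
By the definitions of $F$ and $\Hcal$, it holds that $z(\xi F)=\xi-[\,\eta_0\ \ \xi E\,]$ and $z(\eta_0\Hcal(p))=\eta_0[\,I\ \ {-B_0(p)}\,]-\eta_0M_p$. Their sum is \eqref{eq:div}. If $\xi\Fcal(p)=0$ and $\xi\Gcal(p)=0$, then \eqref{eq:div} gives $\xi=\eta_0M_p$. Conversely, if $\xi=\lambda M_p\in\Dcal$, then $\xi G=\lambda$, so the last two terms of \eqref{eq:div} both vanish. Last, $\lambda M_p\in\Dcal$ means that $\lambda[\,A_{n_a}(p)\ \ B_m(p)\,]=0$, and $\lambda\mapsto\lambda M_p$ is injective because $P_p(0)=I$.
\end{proof}

Since $\Zcal(\pi_1)\subseteq\Kcal(\pi)$, structural reachability requires a well-posed point. Coprimeness is required only of the following part of the model.

\begin{definition}\label{def:rigid}
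Let $\emptyset\ne\Vee\subseteq\Pee$. A subspace $\Lcal\subseteq\Ree^{1\times n_y}$ is rigid on $\Vee$ if $\langle\Lcal M_p\rangle$ is the same for all $p\in\Vee$. Sums of rigid subspaces are rigid, so there is a largest one, denoted by $\Lcal(\Vee)$. With any $p\in\Vee$, define
\[
\Ncal(\Vee)=\langle\Lcal(\Vee)M_p\rangle,\qquad \Scal(\Vee)=\Ncal(\Vee)\cap\Dcal .
\]
\end{definition}

A rigid subspace selects constant combinations of the equations \eqref{eq:io} in which the scheduling appears only through a left factor. As $\langle M_p\rangle=\langle[\,I\ \ {-T_p}\,]\rangle$, the whole space is rigid exactly when $T_p$ is the same for all $p\in\Vee$. Note that $\langle\Lcal M_p\rangle$ has dimension $\dim\Lcal$ over $\Ree(z)$ for every $p$, and that $\Lcal(\Vee)$ and $\Scal(\Vee)$ can only shrink when $\Vee$ grows.

\begin{lemma}\label{lem:S}
Let $\emptyset\ne\Vee\subseteq\Pee$, and let the rows of $L$ form a basis of $\Lcal(\Vee)$.
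\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\Scal(\Vee)$ is the largest subspace $\Scal\subseteq\Dcal$ with $\Scal\Gcal(p)=0$ and $\Scal\Fcal(p)\subseteq\Scal$ for all $p\in\Vee$.
\item If $\bar p\in\Vee$ is well posed, then $\dim\Scal(\Vee)$ is the degree of the greatest common divisor of the maximal minors of $LM_{\bar p}$. This degree is taken as $0$ if $\Lcal(\Vee)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\xi=[\,\eta\ \ \nu\,]\in\Scal(\Vee)$ and $p\in\Vee$, and write $\xi=rLM_p$ with $r$ rational. Then $rL=\eta P_p^{-1}$. Since $L$ has a constant right inverse, $r$ has no pole at $z=0$, and $r(0)L=\xi G$. Hence \eqref{eq:div} reads
\[
(r-r(0))LM_p=\begin{bmatrix}0&\xi\Gcal(p)\end{bmatrix}+z\,\big(\xi\Fcal(p)\big).
\]
Setting $z=0$ gives $\xi\Gcal(p)=0$. Dividing by $z$ then gives $\xi\Fcal(p)\in\Ncal(\Vee)\cap\Dcal$.

Conversely, let $\Scal\ne0$ have both properties. Let the rows of the polynomial matrix $K$ form a basis of $\Scal$, and put $\Lambda=KG$, which is constant and independent of $p$. By \eqref{eq:div}, for each $p\in\Vee$ there is a real square matrix $C_p$ with
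\[
\Lambda M_p=(I-zC_p)K .
\]
As $I-zC_p$ is invertible over $\Ree(z)$, it follows that $\langle\Lambda M_p\rangle=\langle K\rangle$ for all $p\in\Vee$. The real row space of $\Lambda$ is therefore rigid, and $\Scal\subseteq\langle K\rangle\subseteq\Ncal(\Vee)$.

(b) The count is the standard one for polynomial models \cite{Fuhrmann1976}. Let $\ell=\dim\Lcal(\Vee)>0$ and $D=\operatorname{diag}(z^{-n_a}I_{n_y},z^{-m}I_{n_u})$. A polynomial vector lies in $\Dcal$ if and only if its product with $D$ is strictly proper. The matrix $LM_{\bar p}D$ is proper, and by \eqref{eq:wp} it has full row rank at $z=\infty$. Thus $rLM_{\bar p}D$ is strictly proper if and only if $r$ is.

By the Smith form, $LM_{\bar p}=RM'$ with polynomial matrices $R,M'$, where $M'$ has a polynomial right inverse and $R$ is square with $\det R$ the stated divisor. Thus $rLM_{\bar p}$ is polynomial if and only if $rR$ is. Consequently, $\Scal(\Vee)$ is isomorphic to
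\[
\{rR\mid r\text{ is strictly proper and }rR\text{ is polynomial}\}.
\]
For a polynomial vector $f$, split $fR^{-1}$ into its polynomial and strictly proper parts. This shows that the displayed space is a complement of $\Ree[z]^{1\times\ell}R$ in $\Ree[z]^{1\times\ell}$, so its dimension is $\deg\det R$.
\end{proof}

By Lemma \ref{lem:S}(a), $\Scal(\Pee)\subseteq\Kcal(\pi)$ for every word $\pi$. However, $\Scal(\Pee)=0$ does not imply structural reachability, because a step at a point that is not well posed can erase directions that were reached before. The points that can be used are found recursively. Suppose that a well-posed point exists, and define
\begin{equation}\label{eq:rec}
\Scal_0=\Dcal,\qquad \Pee_j=\{p\in\Pee\mid\Zcal(p)\cap\Scal_{j-1}=0\},\qquad \Scal_j=\Scal(\Pee_j),\qquad j\ge1.
\end{equation}
Here $\Pee_1$ is the set of well-posed points. By induction, the sets $\Pee_j$ increase and the spaces $\Scal_j$ and $\Lcal(\Pee_j)$ decrease. Hence $\Lcal(\Pee_j)=\Lcal(\Pee_{j+1})$ for some $j\le n_y+1$. Then $\Scal_j=\Scal_{j+1}$ and the recursion is stationary. Thus $\Pee_*=\Pee_{n_y+2}$ and $\Scal_*=\Scal(\Pee_*)$ satisfy
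\begin{equation}\label{eq:fix}
\Pee_*=\{p\in\Pee\mid\Zcal(p)\cap\Scal_*=0\}.
\end{equation}
Let the rows of $L_*$ form a basis of $\Lcal_*=\Lcal(\Pee_*)$. The matrix $L_*M_p$ is called the \emph{rigid part} of the model.

\begin{theorem}\label{th:main}
For arbitrary coefficient functions, realization \eqref{eq:ss} is structurally reachable if and only if there is a well-posed point $\bar p\in\Pee$ with
\begin{equation}\label{eq:test}
\rank L_*M_{\bar p}(z)=\dim\Lcal_*\quad\forall z\in\Cee .
\end{equation}
Condition \eqref{eq:test} is void if $\Lcal_*=0$. If it holds at one well-posed point, it holds at all of them.
\end{theorem}
\begin{proof}
A well-posed point is necessary, so assume that one exists. All such points lie in $\Pee_*$. By Lemma \ref{lem:S}(b), at each of them \eqref{eq:test} is equivalent to $\Scal_*=0$.

Suppose first that $\Scal_*\ne0$. It is shown by induction on the length that $\Kcal(\pi)\cap\Scal_*\ne0$ for every word $\pi$. This is clear for the empty word, so let $\pi=p\pi'$. If $p\notin\Pee_*$, then $\Zcal(p)\cap\Scal_*$ is nonzero by \eqref{eq:fix} and lies in $\Kcal(\pi)$. If $p\in\Pee_*$, then $\Scal_*\Gcal(p)=0$ and $\Fcal(p)$ maps $\Scal_*$ into itself. By \eqref{eq:fix} this map is injective, hence bijective. By \eqref{eq:concat}, the preimage of a nonzero element of $\Kcal(\pi')\cap\Scal_*$ lies in $\Kcal(\pi)\cap\Scal_*$. Thus \eqref{eq:ss} is not structurally reachable.

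Suppose next that $\Scal_*=0$. The proof is based on an extremal word, a device known from the case of invertible state matrices \cite{Stanford1980,Mason2025}. Call $\pi$ \emph{lossless} if $\Phi(\pi)$ is injective on $\Kcal(\pi)$, and put $\Xcal(\pi)=\Kcal(\pi)\Phi(\pi)$. The empty word is lossless, and by \eqref{eq:concat} and Lemma \ref{lem:div},
\begin{equation}\label{eq:lossless}
\pi\text{ is lossless and }\Xcal(\pi)\cap\Zcal(p)=0\quad\Longrightarrow\quad\pi p\text{ is lossless}.
\end{equation}
Call a lossless word optimal if it minimizes $\dim\Kcal(\pi)$ among all lossless words. Let $\Xcal_*$ be the sum of the spaces $\Xcal(\pi)$ over all optimal words.

It is claimed that $\Xcal_*\subseteq\Scal_j$ for all $j$. This holds for $j=0$. Assume it for $j-1$, and let $\pi$ be optimal and $p\in\Pee_j$. By \eqref{eq:rec} and \eqref{eq:lossless}, $\pi p$ is lossless. Since $\Kcal(\pi p)\subseteq\Kcal(\pi)$, the two kernels are equal and $\pi p$ is optimal. Hence $\Xcal(\pi)\Gcal(p)=0$ and $\Xcal(\pi)\Fcal(p)=\Xcal(\pi p)\subseteq\Xcal_*$. Lemma \ref{lem:S}(a) now gives $\Xcal_*\subseteq\Scal_j$, proving the claim. Therefore $\Xcal_*\subseteq\Scal_*=0$, and every optimal word has $\Kcal(\pi)=0$.
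\end{proof}

Theorem \ref{th:main} states that a frozen cancellation matters only if it occurs in the rigid part. Condition \eqref{eq:old} implies \eqref{eq:test}, and the two coincide when all frozen transfer functions are equal. Moreover, once $L_*$ is known, no search for a favorable $\bar p$ is needed.

The recursion \eqref{eq:rec} can often be skipped. Call the model \emph{regular} if every $M_p$, $p\in\Pee$, is a real linear combination of matrices $M_q$ at well-posed points $q\in\Pee$. This holds if all points are well posed. It also holds if the coefficient functions are continuous and the well-posed points are dense, because finite-dimensional subspaces are closed.

Call the model \emph{analytic} if $\Pee$ has nonempty interior and the coefficient functions extend to real-analytic functions on a connected open set $\Omega\supseteq\Pee$. An analytic model with one well-posed point is regular. Indeed, \eqref{eq:wp} then holds on an open dense subset of $\Omega$, so $\Pee_1$ has nonempty interior. A linear functional that vanishes on $M_q$ for all $q\in\Pee_1$ thus vanishes on every $M_p$.

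\begin{corollary}\label{cor:regular}
For a regular model, Theorem \ref{th:main} holds with $\Lcal_*=\Lcal(\Pee_1)=\Lcal(\Pee)$.
\end{corollary}
\begin{proof}
By linearity, $\langle\Lcal(\Pee_1)M_p\rangle\subseteq\Ncal(\Pee_1)$ for all $p\in\Pee$, and both spaces have the same dimension. Thus $\Lcal(\Pee_1)$ is rigid on $\Pee$, which gives $\Lcal(\Pee_1)\subseteq\Lcal(\Pee)\subseteq\Lcal_*\subseteq\Lcal(\Pee_1)$.
\end{proof}

\begin{corollary}\label{cor:single}
Let $n_y=1$, with arbitrary coefficient functions. Then \eqref{eq:ss} is structurally reachable if and only if there is a well-posed point $\bar p$ such that \eqref{eq:old} holds or $T_p\ne T_{\bar p}$ for some $p\in\Pee$.
\end{corollary}
\begin{proof}
Let $\bar p$ be well posed. If all $T_p$ are equal, then $\Lcal_*=\Ree$ and \eqref{eq:test} is \eqref{eq:old}. Otherwise, take $p$ with $T_p\ne T_{\bar p}$. Then $M_p\notin\langle M_{\bar p}\rangle\supseteq\Scal_*$, so $p\in\Pee_*$ by \eqref{eq:fix}. Hence $\Ree$ is not rigid on $\Pee_*$, and $\Lcal_*=0$.
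\end{proof}

\begin{remark}
To compute $\Lcal(\Vee)$, fix $q\in\Vee$, start from $\Lcal^0=\Ree^{1\times n_y}$, and iterate
\[
\Lcal^{i+1}=\{\lambda\in\Lcal^i\mid\lambda M_p\in\langle\Lcal^iM_q\rangle\ \ \forall p\in\Vee\}.
\]
Every iterate contains $\Lcal(\Vee)$, and a fixed point is rigid by a dimension count, so $\Lcal^{n_y}=\Lcal(\Vee)$. The condition is linear in $M_p$ and need only be imposed on a basis of the real span of these matrices. For affine or polynomial dependence this is a finite computation, without gridding.
\end{remark}

\section{Reachability Horizon}\label{sec:horizon}
This section bounds the number of steps needed when the test is passed, constituting contributions C2 and C3. First, single-output models are considered, for which the scheduling signal can be given explicitly.

\begin{theorem}\label{th:switch}
Let $n_y=1$, let $\bar p$ be well posed, and let $g$ be the degree of the greatest common divisor of the entries of $M_{\bar p}$. If $g=0$, the constant scheduling $\bar p$ gives $\rank\Rcal=n_x$ in $\kappa=n_a+m$ steps. For any $g$, if $\hat p\in\Pee$ and $T_{\hat p}-T_{\bar p}\ne0$ has order $\delta$, then $g+\delta\le\kappa$ and the scheduling
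\begin{equation}\label{eq:switch}
p_k=\hat p\quad(0\le k<g+\delta),\qquad p_k=\bar p\quad(g+\delta\le k<\kappa)
\end{equation}
gives $\rank\Rcal=n_x$. Hence every structurally reachable single-output realization is structurally $\kappa$-reachable with at most one switch.
\end{theorem}
\begin{proof}
Put $\Gamma_p=\left[\begin{smallmatrix}T_p\\ I\end{smallmatrix}\right]$, so that $M_p\Gamma_p=0$. For $\xi=[\,\eta\ \ \nu\,]\in\Dcal$, let $\xi\Gamma_p=\eta T_p+\nu$. Multiplying \eqref{eq:div} by $\Gamma_p$ and iterating gives
\begin{equation}\label{eq:series}
\xi\Gamma_p=\sum_{j\ge0}z^j\,\xi\Fcal(p)^j\Gcal(p).
\end{equation}
Write $M_{\bar p}=R\,[\,\tilde P\ \ {-\tilde Q}\,]$ with $\deg R=g$ and $R(0)=\tilde P(0)=1$. Then $\deg\tilde P\le n_a-g$ and $\deg\tilde Q\le m-g$, with at least one equality by \eqref{eq:wp}. It is claimed that for $\xi\in\Dcal$,
\begin{equation}\label{eq:claim}
\xi\Gamma_{\bar p}=O(z^{\kappa-g})\quad\Longrightarrow\quad\xi\Gamma_{\bar p}=0\ \text{ and }\ \xi=c\,[\,\tilde P\ \ {-\tilde Q}\,]\ \text{ with }c\in\Ree[z],\ \deg c<g.
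\end{equation}
Indeed, $\tilde P\,\xi\Gamma_{\bar p}=\eta\tilde Q+\tilde P\nu$ is a polynomial of degree less than $\kappa-g$, so it is zero. This gives the stated form with $c=\eta/\tilde P$. The entries of $[\,\tilde P\ \ {-\tilde Q}\,]$ are coprime, so $c$ is a polynomial. The degree equality and $\xi\in\Dcal$ give $\deg c<g$. For $g=0$, \eqref{eq:series} and \eqref{eq:claim} prove the first statement.

Next, $\tilde PP_{\hat p}(T_{\hat p}-T_{\bar p})=\tilde PQ_{\hat p}-P_{\hat p}\tilde Q$ is a nonzero polynomial of order $\delta$ and degree at most $\kappa-g$. Thus $s=\kappa-g-\delta\ge0$. Let $\pi$ be the word of \eqref{eq:switch}, let $\xi\in\Kcal(\pi)$, and put $\xi'=\xi\Fcal(\bar p)^s$. By \eqref{eq:concat} and \eqref{eq:series},
\[
\xi\Gamma_{\bar p}=z^s\,\xi'\Gamma_{\bar p},\qquad \xi'\Gamma_{\hat p}=O(z^{g+\delta}).
\]
Since $\Gamma_{\hat p}-\Gamma_{\bar p}=O(z^\delta)$, it follows that $\xi'\Gamma_{\bar p}=O(z^\delta)$, so $\xi\Gamma_{\bar p}=O(z^{\kappa-g})$. By \eqref{eq:claim}, $\xi\Gamma_{\bar p}=0$, and hence $\xi'\Gamma_{\bar p}=0$. Applying \eqref{eq:claim} to $\xi'$ gives $\xi'=c\,[\,\tilde P\ \ {-\tilde Q}\,]$ with $\deg c<g$, and therefore
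\[
\xi'\Gamma_{\hat p}=c\,\tilde P\,(T_{\hat p}-T_{\bar p}).
\]
For $c\ne0$ this series has order less than $g+\delta$, a contradiction. Thus $\xi'=0$. The word consisting of $s$ copies of $\bar p$ is lossless by \eqref{eq:lossless}, so $\xi=0$. The last statement follows from Corollary \ref{cor:single}.
\end{proof}

The switching time in \eqref{eq:switch} has a simple interpretation. The two frozen models respond identically for $\delta$ steps, after which $g$ further steps excite the $g$ modes that cancel at $\bar p$. The point $\hat p$ need not be coprime or well posed.

Next, analytic models are considered. For these, the horizon $\kappa$ holds for any number of outputs, and the reachable subspace is obtained even if the test fails.

\begin{theorem}\label{th:analytic}
Let the model be analytic, let $\bar p\in\Pee$ be well posed, and let $g$ be the degree of the greatest common divisor of the maximal minors of $L_*M_{\bar p}$, with $g=0$ if $\Lcal_*=0$. Then, for all $\pi\in\Pee^\kappa$ outside a set of Lebesgue measure zero,
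\[
\Kcal(\pi)=\Scal(\Pee),\qquad\rank\Rcal(\pi)=n_x-g,
\]
and no word of any length gives a larger rank. In particular, \eqref{eq:test} is equivalent to structural $\kappa$-reachability.
\end{theorem}
\begin{proof}
The proof starts from the usual stabilization of the generic rank, and then shows that the stabilized kernel is independent of the word. Let $d_k=\min_{\pi\in\Omega^k}\dim\Kcal(\pi)$. A nonzero analytic function on a connected open set vanishes only on a null set. Applied to minors, this shows that almost every word attains $d_k$ and almost every point is well posed. The sequence $d_k$ is nonincreasing and $d_m\le n_yn_a$ by \eqref{eq:msteps}. Hence there is a $k\le\kappa$ with $d_k=d_{k+1}$.

For almost every $(\pi_1,\ldots,\pi_{k+1})$, it follows that $\Kcal(\pi_1,\ldots,\pi_k)=\Kcal(\pi_1,\ldots,\pi_{k+1})$. By \eqref{eq:concat}, this space annihilates $\Gcal(\pi_1)$ and is mapped by $\Fcal(\pi_1)$ into $\Kcal(\pi_2,\ldots,\pi_{k+1})$. For almost every word, this map is injective by Lemma \ref{lem:div} and both spaces have dimension $d_k$. Thus, almost everywhere,
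\begin{equation}\label{eq:shift}
\Kcal(\pi_1,\ldots,\pi_k)\Gcal(\pi_1)=0,\qquad
\Kcal(\pi_1,\ldots,\pi_k)\Fcal(\pi_1)=\Kcal(\pi_2,\ldots,\pi_{k+1}).
\end{equation}
Applying the second identity $k$ times along a word of length $2k$ gives
\[
\Kcal(\pi)\Phi(\pi)=\Kcal(\pi')\quad\text{for almost all }(\pi,\pi')\in\Omega^k\times\Omega^k .
\]
The left side depends only on $\pi$ and the right side only on $\pi'$. By Fubini's theorem, $\Kcal(\pi')$ equals one fixed subspace $\Scal$ for almost all $\pi'\in\Omega^k$. Now \eqref{eq:shift} gives $\Scal\Gcal(p)=0$ and $\Scal\Fcal(p)\subseteq\Scal$ for almost all $p\in\Omega$, and by continuity for all $p$. By Lemma \ref{lem:S}(a), almost all $\pi\in\Pee^\kappa$ therefore satisfy
\[
\Scal\subseteq\Scal(\Pee)\subseteq\Kcal(\pi)\subseteq\Kcal(\pi_1,\ldots,\pi_k)=\Scal .
\]
Last, $\dim\Scal(\Pee)=g$ by Corollary \ref{cor:regular} and Lemma \ref{lem:S}(b), and $\Scal(\Pee)\subseteq\Kcal(\pi)$ for every word over $\Pee$.
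\end{proof}

Since the exceptional words form a null set, the scheduling signal can be confined to any ball in $\Pee$. A positive bound on its rate of variation therefore does not affect the result.

\begin{remark}
In the setting of Theorem \ref{th:analytic}, the unreachable states can be removed without introducing dynamic dependence. Let the columns of $V$ be an orthonormal basis of $\{x\mid\Scal(\Pee)x=0\}$. This subspace is invariant under every $\Fcal(p)$ and contains the image of every $\Gcal(p)$. Hence $(V^\top\Fcal V,V^\top\Gcal,\Hcal V,B_0)$ has the same zero-state response as \eqref{eq:ss}, is structurally $\kappa$-reachable, and is affine in $A_i(p_k),B_i(p_k)$.
\end{remark}

With several outputs and without analyticity, $\kappa$ steps may be too few, see Section \ref{sec:long}. The quadratic bound of \cite{Mason2025} comes from gaining one dimension at a time. Because the scheduling enters \eqref{eq:FG} only through $G$, many dimensions can be gained simultaneously.

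\begin{theorem}\label{th:log}
Let $n_y\ge2$ and let the model be regular. If \eqref{eq:ss} is structurally reachable, then it is structurally $k$-reachable for
\[
k=m+\kappa\,\big\lceil n_y^3\ln(n_yn_a)\big\rceil .
\]
\end{theorem}
\begin{proof}
Only letters from $\Pee_1$ are used, so all words are lossless by \eqref{eq:lossless}. By Theorem \ref{th:main}, Corollary \ref{cor:regular} and Lemma \ref{lem:S}(b), $\Scal(\Pee_1)=0$. The proof is based on the claim that for every subspace $\Xcal\subseteq\Dcal$ there is a word $\pi\in\Pee_1^\kappa$ with
\begin{equation}\label{eq:contract}
\dim(\Xcal\cap\Kcal(\pi))\le(1-n_y^{-3})\dim\Xcal .
\end{equation}
To see that this suffices, note that $\dim\Kcal(\pi'\pi)=\dim(\Xcal(\pi')\cap\Kcal(\pi))$ for lossless $\pi'$. Start from any word of length $m$ and append $J=\lceil n_y^3\ln(n_yn_a)\rceil$ words given by \eqref{eq:contract}. By \eqref{eq:msteps}, the resulting kernel has dimension at most $n_yn_a(1-n_y^{-3})^J<1$. The claim is proved in four steps.

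\emph{1) Levels.} Let $\Wcal_t=\bigcap_{\pi\in\Pee_1^t}\Kcal(\pi)$. These spaces decrease from $\Wcal_0=\Dcal$ and satisfy
\begin{equation}\label{eq:W}
\Wcal_{t+1}=\{\xi\mid\xi\Gcal(p)=0,\ \xi\Fcal(p)\in\Wcal_t\ \ \forall p\in\Pee_1\}.
\end{equation}
By Lemma \ref{lem:S}(a), $\Wcal_t=\Wcal_{t+1}$ implies $\Wcal_t=0$. With \eqref{eq:msteps}, this gives $\Wcal_\kappa=0$. For each level $0\le t<\kappa$ put $U_t=\Wcal_t/\Wcal_{t+1}$, and put $U_{-1}=\Ree^{1\times n_u}$. Let $\phi_{t,p}:U_t\to U_{t-1}$ be induced by $\Fcal(p)$ if $t\ge1$ and by $\Gcal(p)$ if $t=0$. By \eqref{eq:W}, these maps are well defined and
\begin{equation}\label{eq:joint}
\textstyle\bigcap_{p\in\Pee_1}\ker\phi_{t,p}=0 .
\end{equation}

\emph{2) At most $n_y$ levels depend on the scheduling.} Let $U_t^0$ be the image of $\{\xi\in\Wcal_t\mid\xi G=0\}$ in $U_t$. By \eqref{eq:FG}, the restriction of $\phi_{t,p}$ to $U_t^0$ is independent of $p$, so it is injective by \eqref{eq:joint}. Moreover, $U_t/U_t^0\cong\Wcal_tG/\Wcal_{t+1}G$. The codimensions $c_t=\dim U_t/U_t^0$ therefore sum to $\dim\Dcal G=n_y$. Call level $t$ \emph{critical} if $c_t>0$. There are at most $n_y$ critical levels, and at every other level $\phi_{t,p}$ is injective and independent of $p$.

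\emph{3) One level needs at most $n_y$ prescribed letters.} If $X\subseteq U_t$ is a nonzero subspace, then some $p$ satisfies
\[
\dim\phi_{t,p}(X)\ge\max(1,\dim X-c_t).
\]
Indeed, the bound $\dim X-c_t$ holds for all $p$ by step 2, and the bound $1$ holds for some $p$ by \eqref{eq:joint}. Apply this successively at the levels $t,t-1,\ldots,0$ of the composition
\[
\psi_t=\phi_{0,\pi_{t+1}}\circ\cdots\circ\phi_{t-1,\pi_2}\circ\phi_{t,\pi_1}.
\]
The letter $\pi_{t-j+1}$ acts at level $j$, and it matters only if $j$ is critical. Thus one can prescribe the letters at the positions $t-j+1$, for the critical levels $j\le t$, such that for all choices of the remaining letters
\begin{equation}\label{eq:onelevel}
\dim\psi_t(X)\ge\max(1,\dim X-n_y)\ge\frac{\dim X}{n_y+1}.
\end{equation}

\emph{4) Many levels can share one word.} Let $X_t$ be the image of $\Xcal\cap\Wcal_t$ in $U_t$, so that $\sum_t\dim X_t=\dim\Xcal$. Say that two levels $t>t'$ conflict if $t-t'$ is a difference of two critical levels. Levels that do not conflict prescribe disjoint sets of positions. Each level conflicts with at most $\binom{n_y}{2}$ smaller ones. Coloring the levels greedily in increasing order thus splits them into at most $\binom{n_y}{2}+1$ conflict-free classes. One class $\Tcal$ has
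\[
\sum_{t\in\Tcal}\dim X_t\ge\frac{\dim\Xcal}{\binom{n_y}{2}+1}.
\]
Choose $\pi\in\Pee_1^\kappa$ such that \eqref{eq:onelevel} holds for every nonzero $X_t$ with $t\in\Tcal$. The map $\psi_t$ is induced by block column $t+1$ of $\Rcal(\pi)$. Hence the image of $\Xcal\cap\Kcal(\pi)\cap\Wcal_t$ in $U_t$ lies in $X_t\cap\ker\psi_t$. Summing dimensions over all levels gives
\[
\dim\Xcal-\dim(\Xcal\cap\Kcal(\pi))\ge\sum_{t\in\Tcal}\dim\psi_t(X_t)\ge\frac{\dim\Xcal}{(n_y+1)\big(\binom{n_y}{2}+1\big)} .
\]
The denominator equals $(n_y^3+n_y+2)/2$, which is at most $n_y^3$ for $n_y\ge2$. This proves \eqref{eq:contract}.
\end{proof}

For a fixed number of outputs, the horizon of a regular model thus grows almost linearly with the model order. Table \ref{tab:summary} collects the results.

\begin{table}[t]
\centering
\caption{Structural reachability of \eqref{eq:ss}, given a well-posed point $\bar p$. Without such a point, \eqref{eq:ss} is not structurally reachable.}
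\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Model class & Necessary and sufficient condition & Sufficient horizon\\ \midrule
Arbitrary & \eqref{eq:test} & finite, no bound given\\
$n_y=1$ & \eqref{eq:old}, or $T_p$ not constant & $\kappa$, at most one switch\\
Analytic & \eqref{eq:test} with $\Lcal_*=\Lcal(\Pee)$ & $\kappa$, almost every scheduling\\
Regular, $n_y\ge2$ & \eqref{eq:test} with $\Lcal_*=\Lcal(\Pee)$ & $m+\kappa\lceil n_y^3\ln(n_yn_a)\rceil$\\ \bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}
The examples illustrate four mechanisms.
\begin{enumerate}[noitemsep]
\item Variation of the scheduling overcomes a cancellation that is present in every frozen model.
\item A cancellation in the rigid part persists although the frozen transfer function varies.
\item Points that are not well posed erase reached directions, so $\Pee_*$ cannot always be replaced by $\Pee$.
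\item Several outputs compete for the scheduling signal, which forces a long horizon and many switches.
\end{enumerate}

\subsection{Mechanism 1}
Let $\alpha\ne0$ and $\Pee=[1,2]$, and consider
\begin{equation}\label{eq:ex1}
y_k+\alpha y_{k-1}=p_k(u_k+\alpha u_{k-1}).
\end{equation}
Every frozen model has the common factor $1+\alpha z$, so \eqref{eq:old} fails on all of $\Pee$. However, all points are well posed and $T_p=p$ is not constant. Theorem \ref{th:switch}, with $g=1$ and $\delta=0$, gives reachability in two steps whenever $p_0\ne p_1$. This agrees with
\[
\Rcal(p_1,p_0)=\begin{bmatrix}p_1&\alpha(p_1-p_0)\\1&0\end{bmatrix}.
\]

\subsection{Mechanism 2}
Add to \eqref{eq:ex1} a second output with $y^{(2)}_k+p_ky^{(2)}_{k-1}=u_k+p_ku_{k-1}$, an equation taken from \cite[Section 5.3]{Kon2025}. Now $T_p=[\,p\ \ 1\,]^\top$ varies, so $\Ree^{1\times2}$ is not rigid. The second equation is rigid, so $L_*=[\,0\ \ 1\,]$ and
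\[
L_*M_p=(1+pz)\begin{bmatrix}0&1&-1\end{bmatrix}.
\]
By Theorem \ref{th:analytic}, the largest rank of $\Rcal$ is $n_x-1=2$, and the reachable subspace is given by $y^{(2)}_{k-1}=u_{k-1}$. Hence Corollary \ref{cor:single} does not extend to two outputs.

\subsection{Mechanism 3}
Let $n_y=2$, $n_u=n_a=n_b=1$ and $\Pee=\{0,1,2\}$. Let $y_k=y_{k-1}$ if $p_k=0$, and $y_k=e_iu_k$ if $p_k=i\in\{1,2\}$, with $e_1,e_2$ the unit vectors. The input column of $M_0$ is zero, so a subspace that is rigid on $\Pee$ annihilates $e_1$ and $e_2$. Thus $\Lcal(\Pee)=0$.

However, only $p=0$ is well posed and $\Scal_1=\Dcal$, so $\Pee_*=\{0\}$ and $L_*=I$. Condition \eqref{eq:test} fails at $z=1$. Indeed, each use of the input overwrites the state, so that $\rank\Rcal(\pi)\le1$ for every word.

\subsection{Mechanism 4}\label{sec:long}
This example adapts the chain construction of \cite[Theorem 2]{Mason2025} to long lags. Let $n_y\ge2$, $n_u=1$ and $\Pee=\Ree$, with any orders $n_a,n_b$. For $i=1,\ldots,n_y$, let $\beta_i$ be a smooth function supported in $(i-\frac12,i+\frac12)$ with $\beta_i(i)=1$, and consider
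\[
y^{(i)}_k=y^{(i)}_{k-n_a}+\beta_i(p_k)v^{(i)}_k,\qquad v^{(1)}_k=u_k,\qquad v^{(i)}_k=\sum_{j=1}^{n_a}y^{(i-1)}_{k-j}\quad(i\ge2).
\]

\textbf{Reachability:} The matrix $A_{n_a}(p)$ is triangular with diagonal entries $-1$, so all points are well posed. Let $\Lcal=\Lcal(\Pee)$. Evaluating at $p=0$ gives $\Ncal(\Pee)=\langle\{[\,\lambda\ \ 0\,]\mid\lambda\in\Lcal\}\rangle$. The input entry of $\lambda M_1$ is $-\lambda_1$, so $\lambda_1=0$ on $\Lcal$. If $\lambda_{i-1}=0$ on $\Lcal$, then entry $i-1$ vanishes on $\Ncal(\Pee)$. For $\lambda M_i$ this entry is $-\lambda_i(z+\cdots+z^{n_a})$, so $\lambda_i=0$ on $\Lcal$ as well. Thus $\Lcal=0$, and the realization is structurally reachable by Corollary \ref{cor:regular}.

\textbf{Horizon:} Fix a scheduling segment with $\rank\Rcal=n_x$, and let $x_0=0$. The $n_a(n_y-i+1)$ final state entries that belong to the outputs $i,\ldots,n_y$ are linear functions of the scalars $v^{(i)}_k$ at the times with $\beta_i(p_k)\ne0$. There must therefore be at least $n_a(n_y-i+1)$ such times. The supports are disjoint, so the segment has length at least
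\[
n_an_y(n_y+1)/2 .
\]
For $n_y=n_b=2$ and $n_a\ge2$, this is $3n_a>n_x$. For $m\le n_a$ it is at least $n_y\kappa/2$, so the multiple of $\kappa$ in Theorem \ref{th:log} must grow with $n_y$.

\textbf{Switches:} If $i\ge2$ and $\beta_i(p_k)\ne0$, then $\beta_{i-1}(p_k)=0$ and
\[
v^{(i)}_{k+1}-v^{(i)}_k=y^{(i-1)}_k-y^{(i-1)}_{k-n_a}=0 .
\]
A run of consecutive times with $\beta_i(p_k)\ne0$ thus supplies only one scalar, and at least $n_a(n_y-i+1)$ separate runs are needed. Together with one run for $i=1$, this forces at least $n_an_y(n_y-1)/2$ switches. Hence one switch suffices for one output, whereas for two outputs no bound independent of the model order exists.

\section{Conclusion}
For arbitrary coefficient functions, the direct realization of an LPV-IO model is structurally reachable exactly when a well-posed point exists and the rigid part of the model is coprime there. For single-output models and for analytic models, this condition is also equivalent to structural $n_x$-reachability, the property for which \cite{Kon2025} gave a sufficient condition. For regular models with a fixed number of outputs, an almost linear horizon suffices.

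Two questions on the horizon are not settled here: whether the logarithm in Theorem \ref{th:log} can be removed, and whether an almost linear bound holds for multi-output models that are not regular.

\begin{thebibliography}{9}
\bibitem{Toth2011} R.~T\'oth, J.~C. Willems, P.~S.~C. Heuberger, and P.~M.~J. Van den Hof, ``The behavioral approach to linear parameter-varying systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~11, 2011.
\bibitem{Kon2025} J.~Kon, R.~T\'oth, J.~van de Wijdeven, M.~Heertjes, and T.~Oomen, ``A direct state-space realization of discrete-time linear parameter-varying input-output models,'' arXiv preprint, February 2025.
\bibitem{Goodwin1984} G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.
\bibitem{Petreczky2020} M.~Petreczky, L.~Bako, S.~Lecoeuche, and K.~M.~D. Motchon, ``Minimality and identifiability of discrete-time SARX systems,'' arXiv:2002.01818, 2020.
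\bibitem{Petreczky2023} M.~Petreczky, R.~T\'oth, and G.~Merc\`ere, ``Minimal realizations of input-output behaviors by LPV state-space representations with affine dependency,'' arXiv:2305.08508, 2023.
\bibitem{Mason2025} P.~Mason and A.~Girard, ``Controllable sequences of minimal length for discrete-time switched linear control systems,'' arXiv:2507.04731, 2025.
\bibitem{Kotta2010} \"U.~Kotta, P.~Kotta, and M.~Hal\'as, ``Reduction and transfer equivalence of nonlinear control systems: Unification and extension via pseudo-linear algebra,'' \emph{Kybernetika}, vol.~46, no.~5, 2010.
\bibitem{Fuhrmann1976} P.~A. Fuhrmann, ``Algebraic system theory: An analyst's point of view,'' \emph{J. Franklin Inst.}, vol.~301, 1976.
\bibitem{Stanford1980} D.~P. Stanford and L.~T. Conner, Jr., ``Controllability and stabilizability in multi-pair systems,'' \emph{SIAM J. Control Optim.}, vol.~18, no.~5, 1980.
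\end{thebibliography}

\end{document}
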